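# On the identifiable part of analytic mixtures of independent distribution laws

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider mixtures of independent distribution laws of $J$ categorical variables. The response probabilities of each variable belong to a given real-analytic parametric family of functions of a latent vector, and the mixing measure is unrestricted. To every such family we attach a finitely generated field $\mathbb T$ of functions of the latent vector. We prove that, for large $J$ and under a rank condition that holds generically, the observed law determines the $\mathbb T$-linear equations satisfied by the response probabilities of each variable, up to one automorphism of $\mathbb T$. Conversely, for almost all parameters and every mixing measure with a density, all nearby parameters that satisfy the same equations can produce the same law. These equations are therefore, generically and locally, exactly the identifiable part of the model. When the scale of the latent vector is free, they are the linear relations with polynomial coefficients.

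**Keywords and phrases:** Latent structure analysis; mixed distributions; identifiability; item response theory; function fields

## 1. Introduction

A latent structure model represents the joint law of categorical variables as a mixture of independent laws. It has two unknowns: the response functions, which describe how each variable depends on a latent vector, and the mixing measure. In this article we ask what finitely many variables reveal about the response functions when the mixing measure is left unrestricted.

Kovtun, Akushevich and Yashin [8] studied linear latent structure (LLS) models [9], in which the response functions are affine. Under a rank condition called stability, they identified the supporting subspace of the mixing measure, and hence the response functions up to an affine change of the latent vector. They also observed (Remark 2.7 of [8]) that their assumption depends on the chosen parametrization of independent laws. This leaves open whether linearity is a convenience or the reason for identifiability.

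For other models the known answers differ from case to case. The Rasch model is identifiable up to a shift [10, 12]. With two binary variables and equal slopes, Chamberlain [3] showed that the logistic link is exceptional, and Davezies, D'Haultfœuille and Mugnier [5] found further links that admit moment conditions with more variables. With free slopes, Cui and Xu [4] proved that identifiability fails almost everywhere for binary variables whose link is a strictly increasing analytic distribution function. Other results restrict the mixing measure [1] or let the number of variables tend to infinity [4, 7].

We give one answer for all real-analytic families, with any number of categories and any latent dimension. No link function, index structure or monotonicity is assumed. We show that:

- a family with $L$ categories has an integer $r\le L$ and a finitely generated field $\mathbb T$ such that the response functions of almost every member satisfy exactly $L-r$ independent linear equations over $\mathbb T$;
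- the products of response functions of $J$ generic variables span a space of dimension of order $r^JJ^\delta$, where $\delta$ is the transcendence degree of $\mathbb T$;
- for large $J$, a generic law of the model determines the equations up to an automorphism of $\mathbb T$;
- locally, it determines nothing else about the parameters.

For binary variables this is a converse to [8]. Either the model is an LLS model up to normalizing denominators, or generically none of its parameters is locally identifiable, however many variables are observed. With three or more categories there are intermediate cases, and the theorem describes them as well.

Several ideas come from earlier work. Replacing a repeated variable by disjoint sets of other variables is the method by which [8] recovers unobserved moments; we apply it to quotients. Linear relations among conditional probabilities are the basis of functional differencing [2], and are obtained for logit models from their polynomial structure in [6]. The Gram matrix perturbation in the proof of Theorem 5.5 is also used in [4]. The field $\mathbb T$ is a linear analogue of a canonical base in model theory [11].

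Section 2 states the problem. Section 3 constructs $\mathbb T$, and Section 4 shows that its elements can be expressed through any large generic set of variables. Section 5 contains the identifiability theorems. Section 6 computes the equations when the scale is free. Examples are collected in Section 7, and Section 8 discusses limitations.

## 2. The problem

Let $\Theta\subseteq\mathbb R^d$ and $A\subseteq\mathbb R^p$ be nonempty connected open sets, let $L\ge2$, and write $[L]=\{1,\dots,L\}$. A *family* is a real-analytic map

$$\beta=(\beta_1,\dots,\beta_L):\Theta\times A\to\mathbb R^L,\qquad \beta_l\ge0,\qquad \sum_l\beta_l=1 .$$

We write $\beta_l(a)$ for the function $\theta\mapsto\beta_l(\theta,a)$. For $\mathbf a=(a_1,\dots,a_J)\in A^J$, a set $S\subseteq[J]$ and a pattern $x\in[L]^S$, put

$$\beta_x=\prod_{j\in S}\beta_{x_j}(a_j).$$

A probability measure $\mu$ on $\Theta$ defines a law of $X_1,\dots,X_J$ by

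$$\mathrm P_{\mathbf a,\mu}(X_S=x)=\int\beta_x\,d\mu .$$

**Definition 2.1.** The *identified set* of a law $\mathrm P$ is

$$\mathcal I(\mathrm P)=\{\mathbf a'\in A^J\mid \mathrm P=\mathrm P_{\mathbf a',\mu'}\text{ for some probability measure }\mu'\}.$$

**Definition 2.2.** A probability measure $\mu$ is *rich* if no nonzero analytic function on $\Theta$ vanishes $\mu$-almost everywhere.

Every measure with a density is rich. Our problem is to describe $\mathcal I(\mathrm P_{\mathbf a,\mu})$ for rich $\mu$. The competing measure $\mu'$ is arbitrary.

**Remark 2.3.** A group of questions can be regarded as one categorical variable. The setting therefore includes tests built from groups of a common format, with shared parameters or conditional dependence inside each group.

The analytic functions on $\Theta$ form an integral domain $\mathcal O$, whose field of fractions we denote by $\mathcal M$. A *field* means a subfield of $\mathcal M$ containing $\mathbb R$. Generators, automorphisms and transcendence degrees are taken over $\mathbb R$. A set of parameters is *thin* if it is the zero set of a nonzero analytic function. Thin sets are closed and Lebesgue null, and "almost every" parameter refers to Lebesgue measure.

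The main results can be stated informally as follows.

**Theorem [informal version of Thm. 5.7].** *For large $J$ and a generic law of the model, every member of the identified set satisfies the same $\mathbb T$-linear equations as the true parameter, up to one automorphism of $\mathbb T$. Near the true parameter this condition is also sufficient.*

**Theorem [informal version of Thm. 6.2].** *If the family is closed under rescaling of $\theta$, then for almost every parameter these equations are the linear relations among the response functions whose coefficients are polynomials in $\theta$.*

## 3. The stable field

Let $V\subseteq\mathcal M$ be a real linear subspace. Functions $f_1,\dots,f_k$ are *independent over $V$* if $\sum v_if_i=0$ with $v_i\in V$ forces all $v_i=0$. For finite-dimensional $V$, this means that their products with a basis of $V$ are linearly independent over $\mathbb R$. Multiplying $V$ by a common denominator does not change the property, so the following lemma applies to it.

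**Lemma 3.1.** *Let $f_1,\dots,f_k$ be analytic on $\Theta\times U$, where $U$ is connected and open.*

(a) *The dimension of the real span of the $f_i(\cdot,u)$ is maximal for $u$ outside a thin set. In particular, if these functions are dependent for all $u$ in a set of positive measure, they are dependent for every $u$.*

(b) *In the latter case $\sum_i\gamma_i(u)f_i(\cdot,u)=0$ for some analytic map $\gamma:U\to\mathbb R^k$ that is not identically zero.*

**Proof.** The dimension is the largest size of a nonzero minor of a matrix $(f_i(\theta_\nu,u))_{i,\nu}$, and each minor is analytic in $u$. This gives (a). For (b), take a largest minor that is not identically zero. Border it by one more function and a variable point $\theta$, and expand the resulting zero determinant along the column of $\theta$. ∎

**Definition 3.2.** A set $T\subseteq[L]$ is *tied* if there is a finite-dimensional $V\subseteq\mathcal M$ over which the $\beta_l(a)$, $l\in T$, are dependent for every $a\in A$. Otherwise $T$ is *free*. The *free rank* $r$ of the family is the largest size of a free set.

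The space $V$ is not allowed to depend on $a$. Some singleton is free, so $1\le r\le L$. We number the categories so that $[r]$ is free.

**Lemma 3.3.** *Let $\mathbb F$ be a countably generated field.*

(a) *For almost every $a$, the functions $\beta_1(a),\dots,\beta_r(a)$ are independent over $\mathbb F$.*

(b) *For almost every $\mathbf a\in A^J$ and every $j$, the functions $\beta_1(a_j),\dots,\beta_r(a_j)$ are independent over the field generated by $\mathbb F$ and all $\beta_l(a_i)$ with $i\ne j$. For such $\mathbf a$ and every $S$, the products $\beta_x$, $x\in[r]^S$, are independent over $\mathbb F$.*

**Proof.** Let $V_k$ consist of the polynomials of degree at most $k$ in the first $k$ generators of $\mathbb F$. Dependence over $\mathbb F$ implies dependence over some $V_k$. Since $[r]$ is free, Lemma 3.1 confines dependence over each $V_k$ to a thin set. This proves (a).

The first claim of (b) follows by Fubini's theorem. The exceptional set is Borel, because it is described by comparing the dimensions of countably many finite spans. For the second claim, group the terms of a relation according to one coordinate $x_j$ and use induction on $|S|$. ∎

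For each $l>r$ the set $[r]\cup\{l\}$ is tied. Choose one finite-dimensional $V\subseteq\mathcal O$ that serves for all tied sets. By Lemma 3.1(b), for each $l>r$ there are analytic maps $q_l,p_{l1},\dots,p_{lr}:A\to V$, not all identically zero, such that

$$q_l(a)\beta_l(a)=\sum_{i\le r}p_{li}(a)\beta_i(a).$$

Fix any such maps. Since $[r]$ is free, $q_l$ is not identically zero. Hence the set

$$A^\circ=\{a\mid q_l(a)\ne0\text{ for all }l>r\}$$

has thin complement. For $a\in A^\circ$ put $c_{li}(a)=p_{li}(a)/q_l(a)$, so that

$$\beta_l(a)=\sum_{i\le r}c_{li}(a)\beta_i(a),\qquad l>r. \tag{3.1}$$

**Definition 3.4.** The *stable field* $\mathbb T$ is the field generated by all $c_{li}(a)$ with $a\in A^\circ$. Its transcendence degree is denoted by $\delta$. The *linear part* of $a\in A^\circ$ is

$$H(a)=\Big\{y\in\mathcal M^L\ \Big|\ y_l=\sum_{i\le r}c_{li}(a)y_i\ \text{ for all }l>r\Big\}.$$

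For an automorphism $\sigma$ of $\mathbb T$, the space $H(a)^\sigma$ is defined by the same equations with coefficients $\sigma(c_{li}(a))$.

The field $\mathbb T$ is finitely generated, since it is a subfield of the finitely generated field $\mathbb R(V)$. If $r=L$, there are no equations and $\mathbb T=\mathbb R$.

The next proposition shows that $\mathbb T$, and $H(a)$ for almost every $a$, do not depend on the choices made.

**Proposition 3.5.** *Let $\mathbb F$ be a countably generated field. The $\mathbb F$-span of $\beta_1(a),\dots,\beta_L(a)$ has dimension $r$ for almost every $a$ if and only if $\mathbb F\supseteq\mathbb T$. In that case, for almost every $a$, all $\mathbb F$-linear relations among these functions follow from (3.1).*

**Proof.** If $\mathbb F\supseteq\mathbb T$, both assertions follow from (3.1) and Lemma 3.3(a).

Suppose that the dimension is $r$ almost everywhere. For almost every $a$, the functions $\beta_1(a),\dots,\beta_r(a)$ are independent over the compositum $\mathbb F\mathbb T$, and each $\beta_l(a)$ is an $\mathbb F$-linear combination of them. Comparison with (3.1) gives $c_{li}(a)\in\mathbb F$.

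With $V_k$ as in the previous proof, the pair $p_{li}(a),q_l(a)$ is therefore dependent over one $V_k$ for all $a$ in a set of positive measure. By Lemma 3.1 it is dependent over $V_k$ for every $a$. Thus $c_{li}(a)$ is a quotient of two elements of $V_k$ for every $a\in A^\circ$. ∎

**Remark 3.6.** The case $r=1$ occurs exactly when there are finitely many analytic scores $g_1,\dots,g_K$ such that, for $a$ outside a thin set,

$$\beta_l(\theta,a)=\frac{\sum_k\lambda_{lk}(a)g_k(\theta)}{\sum_{l'}\sum_k\lambda_{l'k}(a)g_k(\theta)}. \tag{3.2}$$

In one direction, clear the denominators in (3.1). In the other, (3.2) makes every pair of categories tied. Formula (3.2) is an LLS model with normalizing denominators. In this case $\mathbb T$ is generated by the $\beta_l(a)$, $a\in A^\circ$. Since probabilities sum to one, $\beta(a')\in H(a)^\sigma$ then means that $\beta_l(a')=\sigma(\beta_l(a))$ for all $l$.

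**Notation 3.7.** Fix generators $t=(t_1,\dots,t_s)$ of $\mathbb T$, with $s\ge1$, chosen among $1$ and the $c_{li}(a)$. From here to the end of Section 5, the *degree* of a polynomial is its largest degree in a single variable. Let $E_k\subseteq\mathbb T$ be the space of real polynomials in $t$ of degree at most $k$. Then $E_{k+k'}$ is spanned by products of elements of $E_k$ and $E_{k'}$. The standard estimate for Hilbert functions gives

$$(k+1)^\delta\le\dim E_k\le C(k+1)^\delta. \tag{3.3}$$

Fix $e\ge1$ such that:

- **(E1)** for every $a\in A$ and $l>r$, the functions $\beta_1(a),\dots,\beta_r(a),\beta_l(a)$ are dependent over $E_e$;
- **(E2)** every $c_{li}(a)$ with $a\in A^\circ$ is a quotient of two elements of $E_e$;
- **(E3)** the ideal of polynomial relations among $t_1,\dots,t_s$ is generated in degree at most $e$.

Such an $e$ exists. The dependences in (E1) and (E2) hold over $\mathbb T$ for all $a\in A^\circ$. They therefore hold over one $E_k$ on a set of positive measure, and hence everywhere by Lemma 3.1. Condition (E3) follows from Hilbert's basis theorem.

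## 4. Spaces of products

For $S\subseteq[J]$, let $W_S=W_S(\mathbf a)$ be the real span of the $\beta_x$, $x\in[L]^S$. Since the response probabilities sum to one, $S\subseteq T$ implies $W_S\subseteq W_T$. For disjoint $S$ and $T$, the space $W_{S\cup T}$ is spanned by products of elements of $W_S$ and $W_T$. Put

$$h(J)=\max_{\mathbf a\in A^J}\dim W_{[J]}(\mathbf a),\qquad h(0)=1.$$

By Lemma 3.1 the maximum is attained outside a thin set.

**Lemma 4.1.** *Suppose that $\beta_1(a_j),\dots,\beta_r(a_j)$ are independent over $E_e$ for each $j\in S$. Then there is a nonzero $D\in\mathbb T$ with*

$$D\,W_S\subseteq\sum_{x\in[r]^S}E_{Le|S|}\,\beta_x .$$

**Proof.** In each relation supplied by (E1), the coefficient of $\beta_l(a_j)$ is nonzero. Let $D_j$ be the product of these coefficients over $l>r$. Then $D_j\beta_l(a_j)\in\sum_{i\le r}E_{Le}\beta_i(a_j)$ for all $l\in[L]$. Take $D=\prod_jD_j$. ∎

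Lemmas 3.3 and 4.1, together with (3.3), give

$$h(J)\le C_1r^JJ^\delta\qquad(J\ge1). \tag{4.1}$$

In particular $h$ grows more slowly than $(r+1)^J$. We may therefore fix $n\ge1$ with

$$h(n+1)<(r+1)h(n). \tag{4.2}$$

**Definition 4.2.** A *block* is a set of $n$ indices. A block $B$ is *full* if $\dim W_B=h(n)$. A function $u\in\mathcal M$ is *readable* from $B$ if $u=v/w$ with $v,w\in W_B$ and $w\ne0$.

The next proposition explains the name of $\mathbb T$: its generators do not depend on the presence of any particular variable.

**Proposition 4.3.** *Every $c_{li}(a)$ with $a\in A^\circ$ is readable from every full block.*

**Proof.** Fix a full block $B$ and $l>r$. For any $a$, the linear map

$$(w,w_1,\dots,w_r)\mapsto w\beta_l(a)-\sum_{i\le r}w_i\beta_i(a)$$

sends $W_B^{r+1}$ into a space of dimension at most $h(n+1)$. By (4.2) its kernel contains a nonzero element.

For almost every $a\in A^\circ$, the functions $\beta_1(a),\dots,\beta_r(a)$ are independent over $\mathbb T(W_B)$. For such $a$, equation (3.1) gives $w_i=wc_{li}(a)$ for all $i$, and so $w\ne0$. Thus $p_{li}(a)$ and $q_l(a)$ are dependent over $W_B$ for almost every $a$. By Lemma 3.1 they are dependent over $W_B$ for every $a$. When $q_l(a)\ne0$, this says that their quotient is readable from $B$. ∎

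**Corollary 4.4.** *If $U$ is a union of $ks$ disjoint full blocks, then $QE_k\subseteq W_U$ for some $Q\ne0$.*

**Proof.** Assign $k$ blocks to each $t_i$, and write $t_i$ as a quotient on each of them. Let $Q$ be the product of all $ks$ denominators. For a monomial $t^\alpha$ of degree at most $k$, the function $Qt^\alpha$ is obtained from $Q$ by replacing, for each $i$, exactly $\alpha_i$ of the denominators assigned to $t_i$ by the corresponding numerators. It has one factor from each block, so it lies in $W_U$. ∎

**Theorem 4.5.** *There are constants $C_0,C_1>0$ such that*

$$C_0\,r^JJ^\delta\le h(J)\le C_1\,r^JJ^\delta\qquad\text{for all }J\ge1.$$

**Proof.** The upper bound is (4.1). For the lower bound we may assume $J\ge sn$. Put $N=\lfloor J/(sn)\rfloor$ and $\rho=r^{sn}$. Choose $\mathbf a\in(A^\circ)^J$ such that all blocks are full and Lemma 3.3(b) holds with $\mathbb F=\mathbb T$. Take disjoint sets $U_1,\dots,U_N$ of size $sn$.

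By Corollary 4.4 there are $Q_\nu\ne0$ with $Q_\nu E_1\subseteq W_{U_\nu}$. The $\mathbb T$-span of $W_{U_\nu}$ has dimension $\rho$. Choose a basis $w_{\nu1},\dots,w_{\nu\rho}$ of it inside $W_{U_\nu}$, with $w_{\nu1}=Q_\nu$.

The products $w_z=\prod_\nu w_{\nu z_\nu}$, $z\in[\rho]^N$, span a $\mathbb T$-space of dimension $\rho^N$, so they are independent over $\mathbb T$. If $k(z)$ is the number of coordinates of $z$ equal to $1$, then $E_{k(z)}w_z\subseteq W_{[J]}$. By (3.3) and Jensen's inequality,

$$h(J)\ge\sum_z(k(z)+1)^\delta\ge\rho^N(N/\rho)^\delta .$$

This is the required bound. ∎

## 5. Identifiability of the linear part

For a law $\mathrm P$ and a set $S\subseteq[J]$, let $M_S$ be the matrix with rows $x\in[L]^S$, columns $y\in[L]^{[J]\setminus S}$ and entries

$$\mathrm P(X_S=x,\ X_{[J]\setminus S}=y).$$

For $j\in S$, let $M_{S,j}$ consist of the rows with $x_j\le r$. Put

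$$k_1=Len,\qquad k_2=2Lk_1,\qquad m=2n+(s+1)k_2n .$$

These numbers do not depend on $J$, $\mathbf a$ or $\mu$.

**Definition 5.1.** A law $\mathrm P$ of $J\ge m$ variables is *regular* if, whenever $j\in S$ and $|S|\le m$,

$$\operatorname{rank}M_S=h(|S|),\qquad \operatorname{rank}M_{S,j}=r\,h(|S|-1). \tag{5.1}$$

Regularity plays the role that stability plays in [8]. It is likewise a condition on ranks of observable matrices.

**Lemma 5.2.** *Let $\mathrm P=\mathrm P_{\mathbf a,\mu}$, where $\mu$ may be a finite signed measure. The ranks in (5.1) never exceed the stated values. If $\mathrm P$ is regular and $|S|\le m$, then:*

(a) *$\dim W_S=h(|S|)$, and the real linear relations among the $\beta_x$, $x\in[L]^S$, are exactly the relations among the rows of $M_S$;*

(b) *for $j\in S$, the functions $\beta_1(a_j),\dots,\beta_r(a_j)$ are independent over $W_{S\setminus\{j\}}$.*

**Proof.** Row $x$ of $M_S$ is the image of $\beta_x$ under the linear map $w\mapsto(\int w\beta_y\,d\mu)_y$. Hence

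$$\operatorname{rank}M_S\le\dim W_S\le h(|S|),$$

$$\operatorname{rank}M_{S,j}\le\dim\sum_{i\le r}\beta_i(a_j)W_{S\setminus\{j\}}\le r\dim W_{S\setminus\{j\}}\le r\,h(|S|-1).$$

Equality in the first chain gives (a), and equality in the second gives (b). ∎

**Proposition 5.3 (regularity is generic).** *Let $J\ge2m$.*

(a) *Suppose that $\mu$ is rich and that $\mathrm P_{\mathbf a,\mu}$ is analytic in $\mathbf a$. The latter holds whenever $\mu$ has compact support in $\Theta$. Then $\mathrm P_{\mathbf a,\mu}$ is regular for all $\mathbf a$ outside a thin set.*

(b) *For $\mathbf a$ outside a thin set, the probability measures $\mu$ with $\mathrm P_{\mathbf a,\mu}$ regular form an open dense set in total variation.*

**Proof.** For compactly supported $\mu$, analyticity follows by extending $\beta$ holomorphically to a neighborhood of $\operatorname{supp}\mu\times\{a\}$.

To prove (a), fix $S$ with $|S|\le m$. By Lemmas 3.1 and 3.3 we can choose the parameters on $S$ so that, in both chains of the preceding proof, every inequality except possibly the first is an equality. Put a copy of these parameters on a set disjoint from $S$.

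Summing the columns of $M_S$ over the remaining variables now gives the Gram matrix of the $\beta_x$, $x\in[L]^S$, in $L^2(\mu)$. Since $\mu$ is rich, the rows of $M_S$ satisfy only the relations satisfied by the $\beta_x$. So (5.1) holds for this $S$ at one point of $A^J$. The minors are analytic and the ranks are maximal, so it holds outside a thin set. There are finitely many sets $S$.

For (b), fix a rich compactly supported $\mu_1$, and take $\mathbf a$ with $\mathrm P_{\mathbf a,\mu_1}$ regular. Openness follows because the ranks are maximal. For any $\mu_0$, the relevant minors for $(1-\varepsilon)\mu_0+\varepsilon\mu_1$ are polynomials in $\varepsilon$ that do not vanish at $\varepsilon=1$. This gives density. ∎

In the next theorem the competing parameter may be anywhere in $A^J$, including the exceptional sets of the previous sections.

**Theorem 5.4.** *Let $\mathbf a\in(A^\circ)^J$, and let $\mathrm P=\mathrm P_{\mathbf a,\mu}$ be regular. Suppose that $\mathrm P=\mathrm P_{\mathbf a',\mu'}$ for some $\mathbf a'\in A^J$ and some finite, possibly signed, measure $\mu'$. Then there is an automorphism $\sigma$ of $\mathbb T$ such that*

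$$\beta(a'_j)\in H(a_j)^\sigma\qquad\text{for all }j. \tag{5.2}$$

*Moreover, $H(a'_j)=H(a_j)^\sigma$ whenever $a'_j\in A^\circ$. If $a'_j=a_j$ for at least $n$ indices $j$, these statements hold with $\sigma$ equal to the identity.*

**Proof.** Lemma 5.2 applies to both $\mathbf a$ and $\mathbf a'$. In particular every block is full for both. Write $\beta'_x$ for the products formed from $\mathbf a'$.

By Lemma 5.2(a), for $|S|\le m$ the assignment $\beta_x\mapsto\beta'_x$ defines a linear bijection $w\mapsto w'$ from $W_S(\mathbf a)$ to $W_S(\mathbf a')$. These bijections are compatible with inclusions of sets. They satisfy $(vw)'=v'w'$ when $v$ and $w$ come from disjoint sets of total size at most $m$. We shall extract a field automorphism from this partial multiplicativity.

Call $(u,u^*)\in\mathcal M^2$ a *matched pair* if for every block $B$ there are $v,w\in W_B(\mathbf a)$, with $w\ne0$, such that

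$$u=v/w,\qquad u^*=v'/w'.$$

*Step 1. If $u$ is readable from every block for $\mathbf a$, then it is the first member of a matched pair. The symmetric statement holds for $\mathbf a'$.*

Suppose that $u=v/w=\tilde v/\tilde w$ on two disjoint blocks. Then $v\tilde w=w\tilde v$, so $v'\tilde w'=w'\tilde v'$, and $v'/w'=\tilde v'/\tilde w'$. Since $J\ge3n$, any two blocks are disjoint from a third. Hence $v'/w'$ depends neither on the block nor on the representation.

*Step 2. Let $(u_1,u_1^*),\dots,(u_\nu,u_\nu^*)$ be matched pairs. Let $G_1,\dots,G_L$ be real polynomials in $\nu$ variables of degree at most $k$, where $\nu kn<m$. Then for every $j$,*

$$\sum_lG_l(u)\beta_l(a_j)=0\iff\sum_lG_l(u^*)\beta_l(a'_j)=0 .$$

*In particular, taking all $G_l$ equal to $G$, we have $G(u)=0$ if and only if $G(u^*)=0$.*

Choose $\nu k$ disjoint blocks that avoid $j$, and assign $k$ of them to each pair. Represent each pair on its blocks, and let $Q$ be the product of all the denominators $w$. As in Corollary 4.4, each $Qu^\alpha$ is a product with one factor from each block. Therefore

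$$\big(Q\,u^\alpha\beta_l(a_j)\big)'=Q'\,(u^*)^\alpha\beta_l(a'_j).$$

The claim follows because the map is a linear bijection and $Q,Q'\ne0$.

*Step 3. For either parameter vector and every $T$ with $|T|\le2n$, the products indexed by $x\in[r]^T$ are independent over $E_{k_2}$.*

Choose a set $U$ of $k_2sn$ indices disjoint from $T$, so that $|U\cup T|\le m$. By Corollary 4.4, a relation over $E_{k_2}$ becomes a relation over $W_U$ after multiplication by a nonzero function. Group its terms according to one coordinate $x_j$. By Lemma 5.2(b), the coefficient of each of the $r$ response functions of variable $j$ vanishes. Induction on $|T|$ finishes the argument.

*Step 4. For either parameter vector, a function readable from two disjoint blocks is a quotient of two elements of $E_{k_1}$.*

We use the notation for $\mathbf a$; the proof for $\mathbf a'$ is identical. Let $u=v/w=\tilde v/\tilde w$ on disjoint blocks $B$ and $\tilde B$. By Step 3, Lemma 4.1 applies and gives expansions

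$$Dv=\sum_xv_x\beta_x,\quad Dw=\sum_xw_x\beta_x,\quad \tilde D\tilde v=\sum_y\tilde v_y\beta_y,\quad \tilde D\tilde w=\sum_y\tilde w_y\beta_y .$$

Here $x\in[r]^B$, $y\in[r]^{\tilde B}$, and all coefficients lie in $E_{k_1}$. The identity $v\tilde w=w\tilde v$ and Step 3 imply

$$v_x\tilde w_y=w_x\tilde v_y\qquad\text{for all }x,y.$$

Choose $y$ with $\tilde w_y\ne0$. Then $v_x=(\tilde v_y/\tilde w_y)w_x$ for every $x$, so $u=\tilde v_y/\tilde w_y$.

*Step 5. Construction of $\sigma$.*

By Proposition 4.3, each $t_i$ is readable from every block for both parameter vectors. Step 1 gives matched pairs $(t_i,t_i^*)$ and $(\tau_i,t_i)$. By Step 4, each $t_i^*$ lies in $\mathbb T$. Also by Step 4,

$$\tau_i=F_i(t)/G_i(t),$$

where $F_i$ and $G_i$ have degree at most $k_1$ and $G_i(t)\ne0$.

By (E3) and Step 2, the tuple $t^*$ satisfies every polynomial relation of $t$. So $t\mapsto t^*$ defines a homomorphism $\sigma:\mathbb R[t]\to\mathbb T$.

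Now apply Step 2 to the $s+1$ pairs $(t_1,t_1^*),\dots,(t_s,t_s^*),(\tau_i,t_i)$. It gives

$$G_i(t^*)\,t_i=F_i(t^*),\qquad G_i(t^*)\ne0 .$$

Hence $\mathbb R(t^*)=\mathbb T$. The quotient of $\mathbb R[t]$ by a nonzero prime ideal has transcendence degree less than $\delta$, so $\sigma$ is injective. It therefore extends to an automorphism of $\mathbb T$.

If $\mathbf a$ and $\mathbf a'$ agree on a block $B$, then $w'=w$ on $W_B$. In that case $t^*=t$ and $\sigma$ is the identity.

*Step 6. The linear parts correspond.*

By Proposition 4.3 and Step 1, each $c_{li}(a_j)$ has a matched partner $c^*_{li}$. By (E2) it satisfies an equation $G(t)c_{li}(a_j)=F(t)$ of degree at most $e$, with $G(t)\ne0$. Step 2 applied to this equation gives $c^*_{li}=\sigma(c_{li}(a_j))$. Applied to (3.1), with $\nu=r$ and $k=1$, it gives

$$\beta_l(a'_j)=\sum_{i\le r}c^*_{li}\,\beta_i(a'_j).$$

This is (5.2).

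If $a'_j\in A^\circ$, subtracting (3.1) for $a'_j$ yields

$$\sum_{i\le r}\big(c^*_{li}-c_{li}(a'_j)\big)\beta_i(a'_j)=0 .$$

By Step 4 and (E2), all $2r$ functions in the parentheses are quotients of elements of $E_{k_1}$. Clearing denominators gives a relation over $E_{k_2}$, which is trivial by Step 3. Thus $c_{li}(a'_j)=\sigma(c_{li}(a_j))$. ∎

The converse needs neither regularity nor a lower bound on $J$.

**Theorem 5.5.** *Let $J\ge1$. For almost every $\mathbf a\in A^J$ and every rich $\mu$, there is a neighborhood of $\mathbf a$ with the following property. If $\mathbf a'$ lies in it and satisfies (5.2) for some automorphism $\sigma$ of $\mathbb T$, then $\mathrm P_{\mathbf a',\mu'}=\mathrm P_{\mathbf a,\mu}$ for a probability measure $\mu'$ equivalent to $\mu$.*

**Proof.** Take $\mathbf a\in(A^\circ)^J$ such that the $\beta_y$, $y\in[r]^J$, are independent over $\mathbb T$. By Lemma 3.3 almost every $\mathbf a$ has this property. For $l\le r$, define $c_{li}(a)$ to be $1$ if $l=i$ and $0$ otherwise. For $x\in[L]^J$ and $y\in[r]^J$, put $c_{xy}=\prod_jc_{x_jy_j}(a_j)$. Equations (3.1) and (5.2) give

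$$\beta_x=\sum_yc_{xy}\beta_y,\qquad \beta'_x=\sum_y\sigma(c_{xy})\beta'_y .$$

Suppose that $\sum_x\gamma_x\beta_x=0$ with real $\gamma_x$. By independence, $\sum_x\gamma_xc_{xy}=0$ for every $y$. Applying $\sigma$, we obtain $\sum_x\gamma_x\beta'_x=0$. So every real linear relation among the $\beta_x$ also holds among the $\beta'_x$.

Choose $\mathcal X\subseteq[L]^J$ such that the $\beta_x$, $x\in\mathcal X$, form a basis of $W_{[J]}(\mathbf a)$. The matrix

$$\Gamma(\mathbf a')=\Big(\int\beta'_x\beta'_{\tilde x}\,d\mu\Big)_{x,\tilde x\in\mathcal X}$$

is continuous in $\mathbf a'$ by dominated convergence. It is invertible at $\mathbf a$ because $\mu$ is rich. For $\mathbf a'$ near $\mathbf a$, put

$$z=\Gamma(\mathbf a')^{-1}\Big(\int(\beta_x-\beta'_x)\,d\mu\Big)_{x\in\mathcal X},\qquad d\mu'=\Big(1+\sum_{x\in\mathcal X}z_x\beta'_x\Big)d\mu .$$

We have $0\le\beta'_x\le1$, and $z\to0$ as $\mathbf a'\to\mathbf a$. So the density is positive for all $\mathbf a'$ in a neighborhood that does not depend on $\sigma$.

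By construction, $\int\beta'_x\,d\mu'=\int\beta_x\,d\mu$ for $x\in\mathcal X$. The shared linear relations extend this equality to all $x\in[L]^J$. Summing over $x$ shows that $\mu'$ has total mass one. ∎

**Remark 5.6.** Suppose that $\mathbf a'$ satisfies (5.2) and that $\dim W_{[J]}(\mathbf a')=h(J)$. Then the $\beta'_x$, $x\in\mathcal X$, are independent, so $\Gamma(\mathbf a')$ is invertible however far $\mathbf a'$ is from $\mathbf a$. The same formula gives a signed measure $\mu'$. Such a parameter can be excluded only by the positivity of the mixing measure.

Theorems 5.4 and 5.5 together give the main result.

**Theorem 5.7.** *Let $J\ge2m$. For almost every $\mathbf a\in A^J$ and every rich $\mu$ such that $\mathrm P_{\mathbf a,\mu}$ is regular,*

$$\mathcal I(\mathrm P_{\mathbf a,\mu})\subseteq\big\{\mathbf a'\ \big|\ \text{for some }\sigma\in\operatorname{Aut}\mathbb T,\ \ \beta(a'_j)\in H(a_j)^\sigma\text{ for all }j\big\},$$

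*and the two sets coincide in a neighborhood of $\mathbf a$. A nearby $\mathbf a'$ that agrees with $\mathbf a$ on $n$ indices lies in the identified set if and only if $H(a'_j)=H(a_j)$ for every $j$.*

By Proposition 5.3, for each rich compactly supported $\mu$ the conclusion holds for almost every $\mathbf a$. The last sentence of the theorem shows that $\sigma$ is only a choice of latent coordinates: $n$ calibrated variables remove it, however large $J$ is.

**Corollary 5.8 (binary variables).** *For $L=2$, one of the following holds.*

(a) *The family has the form (3.2). Then any regular law $\mathrm P_{\mathbf a,\mu}$ with $\mathbf a\in(A^\circ)^J$ determines all response functions up to one automorphism of $\mathbb T$.*

(b) *The family does not have this form. Then for every $J$, almost every $\mathbf a$ and every rich $\mu$, the identified set contains a neighborhood of $\mathbf a$.*

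**Proof.** If $r=1$, use Remark 3.6 and Theorem 5.4. If $r=2$, condition (5.2) is vacuous, and Theorem 5.5 applies. ∎

## 6. Families with free scale

The definition of $r$ involves all finite-dimensional spaces of functions. For models with free slopes, it is enough to consider polynomials.

**Definition 6.1.** A family has *free scale* if $0\in\Theta$ and, for every $a$, there are infinitely many real $\lambda$ such that $\theta\mapsto\beta(\lambda\theta,a)$ agrees near $0$ with a member of the family.

**Theorem 6.2.** *If the family has free scale, then $\mathbb T\subseteq\mathbb R(\theta)$, and*

$$r=\max_{a\in A}\ \dim_{\mathbb R(\theta)}\operatorname{span}_{\mathbb R(\theta)}\{\beta_1(a),\dots,\beta_L(a)\}.$$

*For almost every $a$, the space $H(a)$ is defined by the linear relations among $\beta_1(a),\dots,\beta_L(a)$ whose coefficients are polynomials in $\theta$.*

**Proof.** Let $T$ be a tied set, with corresponding space $V\subseteq\mathcal O$. Choose a basis $(v_\nu)$ of $V$ adapted to the order of vanishing at $0$. The lowest nonzero homogeneous Taylor terms $v_\nu^0$ are then linearly independent. Let $d_\nu$ be their total degrees.

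Fix $a$. For infinitely many $\lambda\ne0$, the germs $v_\nu(\theta)\beta_l(\lambda\theta,a)$, $l\in T$, are linearly dependent over $\mathbb R$. Replace $\theta$ by $\varepsilon\theta$, where $\varepsilon=1/\lambda$. It follows that the power series

$$\varepsilon^{-d_\nu}v_\nu(\varepsilon\theta)\,\beta_l(\theta,a)$$

are dependent for infinitely many $\varepsilon$.

Every Taylor coefficient of these series is a polynomial in $\varepsilon$. Dependence means that all maximal minors of the coefficient matrix vanish. These minors are polynomials with infinitely many zeros, so they also vanish at $\varepsilon=0$. Hence the functions $v^0_\nu\beta_l(a)$ are dependent near $0$, and therefore on $\Theta$. This is a nontrivial relation with polynomial coefficients among the $\beta_l(a)$, $l\in T$.

Every set of $r+1$ categories is tied. So the dimension over $\mathbb R(\theta)$ is at most $r$ for every $a$, and by Lemma 3.3 it equals $r$ for almost every $a$. Proposition 3.5 gives the remaining statements. ∎

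**Corollary 6.3.** *Suppose that the family has free scale, and that for one value of $a$ the functions $\beta_1(a),\dots,\beta_L(a)$ are independent over the polynomials. Then for every $J$, almost every $\mathbf a$ and every rich $\mu$, the identified set contains a neighborhood of $\mathbf a$.*

**Proof.** Theorem 6.2 gives $r=L$, and Theorem 5.5 applies. ∎

## 7. Examples

In this section, statements about identifiability are made under the assumptions of Theorem 5.7.

**Example 7.1 (LLS models).** Let $\Theta$ be the interior of a $d$-dimensional simplex. Let the family consist of all affine maps from the closed simplex to the strictly positive probability vectors. Then $r=1$ and $\mathbb T=\mathbb R(\theta)$.

Generically the functions $\beta_l(a_j)$ span all affine functions. By Remark 3.6, $\sigma$ then maps affine functions to affine functions, so it is an affine change of $\theta$. We recover, for large $J$, the identifiability of the supporting subspace. For this family [8] needs far fewer variables.

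**Example 7.2 (standard item response models with free slopes).** Let $\Theta=\mathbb R^d$. To apply Corollary 6.3, it is enough to consider a member that depends on a single coordinate $x$.

- *Logistic and probit models with two, three or four parameters.* The response function has different finite limits at $\pm\infty$, so it is not rational.
- *Nominal response and generalized partial credit models.* The probabilities are proportional to exponentials with distinct rates, which are independent over $\mathbb R(x)$.
- *The graded logistic model.* For distinct $b_l$, the functions $1$ and $(1+e^{-x-b_l})^{-1}$ are independent over $\mathbb R(x)$, by partial fractions in the transcendental element $e^{-x}$.
- *The graded probit model.* As $x\to-\infty$, each of the functions $1$ and $\Phi(x+b_l)$, listed in decreasing order, exceeds the next by a factor that grows faster than any polynomial.

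In all these models $r=L$, so no nonconstant analytic function of the parameters is locally identifiable. For binary variables with a distribution function as link, this nonidentifiability is due to Cui and Xu [4], who can also match finitely many latent moments.

In the generalized partial credit model, $\beta_1\beta_3/\beta_2^2$ does not depend on $\theta$. This constant is still not identifiable. A nonlinear relation among the response functions is therefore not enough.

**Example 7.3 (two ideal point models).** Let $\Theta=\mathbb R^d$ and $a=(\kappa,z)$, with $\kappa>0$ and $z\in\mathbb R^d$. For the binary model $\beta_1=\exp(-\kappa|\theta-z|^2)$, Corollary 6.3 applies.

Now take $\beta_1=(1+\kappa|\theta-z|^2)^{-1}$. Then $r=1$ and $c_{21}=\kappa|\theta-z|^2$. Generically the $c_{21}(a_j)$ span the space with basis $1,\theta_1,\dots,\theta_d,|\theta|^2$, so by (5.2) $\sigma$ preserves this space.

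Each $\sigma(\theta_k)$ is thus a multiple of $|\theta|^2$ plus an affine function. Since $\sum_k\sigma(\theta_k)^2=\sigma(|\theta|^2)$ has no quartic term, each $\sigma(\theta_k)$ is affine. The quadratic term of the same identity shows that $\sigma$ is a similarity. So the points $z_j$ and the scales $\kappa_j$ are globally identifiable up to a common similarity of $\mathbb R^d$.

**Example 7.4 (identifiability with $r>1$).** Record a Poisson count with mean $\lambda=e^{\theta+b}$ as "zero", "at least two" or "one", in this order:

$$\beta=\big(e^{-\lambda},\ 1-(1+\lambda)e^{-\lambda},\ \lambda e^{-\lambda}\big).$$

If the first two categories were tied, all the functions $\exp(-e^be^\theta)$ would lie in one finitely generated field. This is impossible, since rationally independent values of $e^b$ give algebraically independent functions.

Thus $r=2$, the only equation is $\beta_3=e^be^\theta\beta_1$, and $\mathbb T=\mathbb R(e^\theta)$. Condition (5.2) reads $e^{b'_j}e^\theta=e^{b_j}\sigma(e^\theta)$. The $b_j$ are identifiable up to a common shift, although the family does not have the form (3.2). By Theorem 4.5, $h(J)$ has order $J2^J$.

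**Example 7.5 (a partly identifiable model).** Let $L=3$ and $\Theta=\mathbb R$. A respondent pays attention with probability $w=(1+e^{-\kappa\theta-\eta})^{-1}$, and then answers with probabilities

$$\psi\propto(1,\ e^{\theta+b_1},\ e^{2\theta+b_2}).$$

Otherwise the respondent guesses according to a strictly positive probability vector $\pi$. Thus $\beta=w\psi+(1-w)\pi$, with parameter $a=(\kappa,\eta,b_1,b_2,\pi)$.

The equation $\det(\beta,\psi,\pi)=0$ has three nonzero coefficients in $\mathbb R(e^\theta)$, so $r\le2$. If $r$ were $1$, then $e^{\kappa\theta}$ would lie in the finitely generated field $\mathbb T(e^\theta)$ for almost every $\kappa$, which is impossible. Hence $r=2$, and we may take $A^\circ=A$ with $H(a)$ spanned by $\psi$ and $\pi$.

The coordinates of $\psi$ are independent over $\mathbb R$, so the only constant vectors in $H(a)$ are the multiples of $\pi$. The spaces $H(a)$ and $H(a)^\sigma$ contain the same constant vectors. Each guessing vector $\pi_j$ is therefore globally identifiable. On the other hand, $H(a)$ does not involve $\kappa$ or $\eta$. Every sufficiently small change of the attention curves can be absorbed by the mixing measure.

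**Example 7.6 (richness alone does not make regularity generic).** Let $\beta_1=(1+\cos a\theta)/2$ on $\Theta=\mathbb R$, with $L=2$. Let $\mu$ have the Fejér density, whose characteristic function vanishes outside $[-1,1]$. If each $a_j$ is close to $3^j$, every nonempty signed sum of distinct $a_j$ has modulus greater than $1$. The observed law is then uniform, and so is not regular. Proposition 5.3(a) therefore needs an assumption beyond richness.

## 8. Discussion

The results show that the linearity assumed in [8] is essential. When the mixing measure is unrestricted, an analytic model generically determines its parameters locally only through linear equations among the response probabilities, with coefficients built from finitely many latent scores common to all variables. The rest of the functional form can be traded against the mixing measure.

For a model with free slopes this gives a direct test. One looks at a single variable and finds the linear relations with polynomial coefficients among its response functions. No computation with the joint law is needed.

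The statements have three limitations.

First, the number $m$ comes from a general argument and is far from optimal in familiar cases. We have not determined the smallest sufficient number of variables.

Second, Theorem 5.5 is local. Positivity of the mixing measure imposes inequalities, and these can make the identified set small even when it has full dimension. Cui and Xu [4] prove superpolynomial shrinkage in $J$ for a class of binary models. It would be useful to know the rate for a general family.

Third, analyticity is used both to make the response functions an integral domain and to make ranks constant almost everywhere. Families with thresholds or kinks can violate both properties, and the theorems do not cover them.
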